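\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\qed}{\hfill$\square$\medskip}

\title{An Activation Dichotomy for Compressing Graph Convolution Networks Using Generalized Pagerank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many generalized Pagerank layers are needed to reproduce a deep graph convolution network on all graphs at once. The answer is governed by one parameter of the $1$-Lipschitz activation: $\rho$, half the difference between its largest and smallest slopes. If $\rho<1$, as for ReLU, tanh and GELU, every network of depth $L$ and path norm $\Lambda$ is reproduced to error $\varepsilon$, at every node of every graph, by an AdaGPR network of polynomial width with about $\log(\Lambda/\varepsilon)/(1-\rho)$ layers, up to factors polylogarithmic in $L$. In particular, GCNII with bounded weights compresses to polylogarithmic depth. We prove a nearly matching lower bound for filters of any order and networks of any width. At $\rho=1$ compression can fail completely: there is a two-channel network with the absolute value activation and path norm $O(L)$ for which not even one convolution layer can be saved.
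\end{abstract}

\section{Introduction}
Depth has two roles in a graph convolution network (GCN). It sets how far information travels, and it sets how often aggregation alternates with nonlinear processing. In the Vanilla GCN \citep{kipf} and in GCNII \citep{gcnii} these roles are tied together, since a layer moves information by one hop. A generalized Pagerank separates them, since one filter can cover any number of hops.

It is not clear how many layers are still needed once range is available in this way. APPNP \citep{appnp} and GPR-GNN \citep{gprgnn} use a single filter. \citet{adagpr} argued for several, and introduced AdaGPR, which has its own generalized Pagerank in each layer. Their four-layer models were competitive with GCNII models of $32$ or $64$ layers on some datasets, and they read this as evidence that layer-wise Pageranks can compress deep models.

A linear GCN is a single polynomial filter. A nonlinear GCN behaves differently: its activations open and close nodes according to the data, so signals propagate along a subgraph that changes with the layer and with the input. Compression requires this data-dependent propagation to be recovered from a few convolutions by the unmodified graph.

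In this paper we show that this is possible, and we determine its cost up to factors polylogarithmic in the depth. The required number of layers is the logarithm of the ratio of path norm to error, divided by a gap $1-\rho$ that measures the asymmetry of the slopes of the activation. The compressed network is an AdaGPR with at most two nonzero Pagerank coefficients per layer. Its weights do not depend on the graph, and we assume no spectral gap, degree bound or data model. The logarithmic dependence is important, because the natural bound on the path norm of GCNII grows polynomially with its depth. For piecewise linear activations and polynomial norm-to-error ratios we obtain a dichotomy: either polylogarithmically many layers always suffice, or all $L$ layers may be needed.

\section{Review}
We first fix notation. Let $A$ be the adjacency matrix of a graph on $N$ nodes, let $\hat A=A+I$, and let $\hat D$ be the degree matrix of $\hat A$. We convolve by $P=\hat D^{-1}\hat A$. On regular graphs this equals $\tilde A=\hat D^{-1/2}\hat A\hat D^{-1/2}$, and we return to $\tilde A$ in Corollary~\ref{col:gcnii}. Features are $X\in[-1,1]^{N\times q}$. For vectors and feature matrices, $\|\cdot\|$ is the largest absolute entry, and for operators it is the induced norm. Absolute values and inequalities are entrywise. The letter $C$ denotes universal constants.

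The networks to be compressed have the form
\begin{equation}
Z^{(l)}=\sum_{j<l}\sum_{k=0}^{K-1}P^kH^{(j)}W^{(l,j,k)}+\one b^{(l)\top},\qquad H^{(l)}=\sigma(Z^{(l)}),\qquad l=1,\dots,L, \label{eq:net}
\end{equation}
with $H^{(0)}=X$ and output $f=Z^{(L)}$. Weights, biases and skip connections are arbitrary. Let $m$ be the total number of channels, including the inputs. Define row vectors
\[
a^{(0)}=\one^\top,\qquad a^{(l)}=\sum_{j<l}\sum_k a^{(j)}|W^{(l,j,k)}|.
\]
The \emph{path norm} \citep{neyshabur} is $\Lambda=\|a^{(L)}\|$. It does not involve the biases.

The activation $\sigma$ is any non-affine Lipschitz function, scaled to have Lipschitz constant exactly $1$. If $s_+$ and $s_-$ are the supremum and infimum of its difference quotients, we put
\[
\rho=(s_+-s_-)/2\in(0,1].
\]
Thus $\rho=1/2$ for ReLU, tanh and softplus, $\rho\approx0.55$ for scaled GELU and SiLU, and $\rho=1$ for $|t|$ and $\sin t$.

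An AdaGPR network \citep{adagpr} has an initial layer $H^{(0)}=\relu(XW^{(0)})$, convolution layers
\begin{equation}
H^{(l)}=\relu\Big(\Big((1-\alpha_l)\sum_k\mu^{(l)}_kP^kH^{(l-1)}+\alpha_lH^{(0)}\Big)\big((1-\beta_l)I+\beta_lW^{(l)}\big)\Big), \label{eq:ada}
\end{equation}
and a linear output layer. Here $\alpha_l,\beta_l\in[0,1]$, and $\mu^{(l)}$ is a probability vector shared by all channels. GCNII is the case $\mu_1^{(l)}=1$. We append a constant feature to the input of the compressed network.

Several lines of work use few convolutions. SGC \citep{sgc} deletes the activations between them. \citet{mathys} separate propagation from nonlinear depth, and \citet{yue} add re-propagation of hidden states to models with precomputed propagation. These works design new architectures. \citet{vasileiou} approximate a given message passing network by a spectral network, but they do so layer by layer. For networks without a graph, \citet{golowich} show that Schatten norm bounds force some layer to be nearly of rank one. For optimal stopping, a recursion related to \eqref{eq:net}, \citet{goldberg} obtain error $1/(k+1)$ from $k$ nested conditional expectations of path functionals. We know of no published result that reduces the number of convolution layers of a general nonlinear GCN with an error guarantee uniform over graphs.

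Our starting point, solving for all layers together by Newton's method, is used in the parallel evaluation of networks \citep{danieli,lim}. Related complementarity problems have been solved by path following \citep{vladu}. These methods solve linear systems whose matrices depend on the current iterate, an operation that a generalized Pagerank does not provide.

\section{Proposed Method}\label{sec:method}
We write the whole network as one equation. Since $P\one=\one$, the pre-activation of a channel $c$ at $X=0$ is a number $z_c$ that depends on neither the node nor the graph. By induction over layers, $|Z_{vc}-z_c|\le a_c$. Channels with $a_c=0$ are constant and can be dropped. For the others put
\[
y^*_{vc}=\frac{Z_{vc}-z_c}{a_c},\qquad g_c(t)=\frac{\sigma(z_c+a_ct)-\sigma(z_c)}{a_c}.
\]
Then \eqref{eq:net} becomes
\begin{equation}
y^*=Tg(y^*)+b,\qquad \|y^*\|\le1,\qquad\|T\|\le1. \label{eq:fix}
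\end{equation}
Here $g$ acts entrywise and $b$ collects the terms that read $X$. The operator $T$ collects the remaining terms, with weights $a_{c'}W^{(l,j,k)}_{c'c}/a_c$. It is strictly triangular with respect to the $L$ layers, so every equation of this form has a unique solution. After replacing $(T,g)$ by $(-T,-g)$ if necessary, the slopes of $g$ lie in $[1-2\rho,1]\subset[-\rho,1]$. It suffices to find $y^*$ to error $\varepsilon/\Lambda$.

Apart from computing $b$, our method accesses the graph only through $T$ and the Pagerank operators
\begin{equation}
\Pi_\gamma=\sum_{k\ge1}(\gamma T)^k=(I-\gamma T)^{-1}-I,\qquad \gamma=\tfrac12,\tfrac34,\tfrac78,\dots \label{eq:pi}
\end{equation}
These are polynomials in $P$ of degree less than $LK$, with matrix coefficients that depend only on the weights of $f$.

The outer loop replaces $g$ by a nondecreasing function built around the current estimate. Solving the resulting equation multiplies the error bound by $\rho$. This is the source of the factor $1/(1-\rho)$.

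\subsection{Avoiding Data-Dependent Convolutions}
The main task is to solve \eqref{eq:fix} for nondecreasing $g$. We damp the equation by $\gamma$ and raise $\gamma$ through the values in \eqref{eq:pi}. The correction $d$ from one value to the next satisfies an equation of the form
\begin{equation}
d=\gamma T(d-\psi(d))+(1-\gamma)w, \label{eq:core}
\end{equation}
where $w$ is bounded and $\psi(d)$ is the part of the signal that the activations absorb. A Newton step must invert $I+\Pi_\gamma S$, where $S=\mathrm{diag}(\psi'(d))$. In general $\|\Pi_\gamma S\|$ can be of order $L$.

The key observation is that the absorbed signal is limited: $\|\Pi_\gamma\psi(d)\|\le\|w\|$, even when all terms are replaced by their absolute values. We therefore arrange that $\psi'$ is controlled by $|\psi|$. To do so, we insert a short flat interval into the nonlinearity at each node's current state, and then smooth it. This makes $\|\Pi_\gamma S\|$ polylogarithmic, and a few applications of the fixed filter $\Pi_\gamma$ then perform the Newton step. The flat intervals shift the nonlinearity horizontally, and we show that such shifts do not accumulate over the $L$ layers.

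\section{Theoretical Analysis}
We first give the upper bound.

\begin{thm}\label{thm:up}
Let $f$ be a network \eqref{eq:net} whose activation has $\nu:=1-\rho>0$. Let $\varepsilon>0$ and $R=\max(2,\Lambda/\varepsilon)$. There is an AdaGPR network $\hat f$ with at most
\[
C\,\frac{\log(2/\nu)}{\nu}\,\log R\;\log^6(2L)\,\log(2LK)
\]
layers and width at most $m(LKR/\nu)^C$ such that $\|\hat f-f\|\le\varepsilon$ for every graph and every $X\in[-1,1]^{N\times q}$. Each $\mu^{(l)}$ is supported on $0$ and at most one power of two smaller than $LK$. The same network works for every row-stochastic matrix $P$.
\end{thm}

GCNII uses $\beta_l=\log(1+\lambda/l)\le\lambda/l$. Under column-wise $\ell_1$ constraints, as in the hypothesis class of \citet{adagpr}, we obtain the following.

\begin{col}\label{col:gcnii}
Fix $\lambda>0$ and $B_0\ge1$. Consider an $L$-layer GCNII with any $\alpha_l\in[0,1]$, with $\beta_l\le\lambda/l$, and with all weight columns of $\ell_1$ norm at most $B_0$. For $\varepsilon\in(0,1]$, it is approximated to error $\varepsilon$ on all graphs by an AdaGPR with $O(\log^7(2L)\log(2L/\varepsilon))$ layers and width $m\cdot\mathrm{poly}(L/\varepsilon)$. If both networks convolve by $\tilde A$ and the appended feature is $\hat D^{1/2}\one$, the error at node $v$ is at most $\varepsilon\hat D_{vv}^{1/2}$.
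\end{col}

The lower bound applies to a much larger class than AdaGPR.

\begin{definition}
A \emph{spectral network with $D$ rounds} starts from $X$. In each round, every node $v$ receives $(P^kH)_v$ for all $k\ge0$, where $H$ consists of all features computed so far. Arbitrary node-wise maps, shared by all nodes, may be applied before, between and after the rounds.
\end{definition}

This includes every $D$-layer AdaGPR, of any width and order. APPNP and GPR-GNN have one round.

\begin{thm}\label{thm:low}
For every activation $\sigma$ and every $0<\rho'<\rho$ there is a constant $C'$ with the following property. For all integers $L,d\ge1$ there are a $(2d+2)$-regular graph, two inputs on it, and a network \eqref{eq:net} with depth $L$, $K=2$, at most two channels per layer and $\Lambda\le C'L$, such that every spectral network with fewer than $L$ rounds has error at least
\[
\Big(\frac{2d}{2d+3}\,\rho'\Big)^L
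\]
on one of the two inputs. If $\sigma$ is piecewise linear with finitely many pieces, one may take $\rho'=\rho$.
\end{thm}

The two theorems match even in their dependence on the activation. Consider $\sigma_\rho(t)=\max(t,(1-2\rho)t)$ for $\rho\in[1/2,1]$, which runs from ReLU to the absolute value. Let $D_\rho(L,R)$ be the least $D$ such that every network \eqref{eq:net} with this activation, $K=2$ and depth at most $L$ is approximated to error $\Lambda/R$, on all graphs and inputs, by an AdaGPR with at most $D$ layers.

\begin{col}\label{col:law}
For all $\rho\in[1/2,1]$, $L\ge1$ and $R\ge100L^2$, with $1/0=\infty$,
\[
\frac18\min\Big\{L,\frac{\log R}{1-\rho}\Big\}\le D_\rho(L,R)\le C\min\Big\{L,\frac{\log R}{1-\rho}\log^8(2L)\Big\}.
\]
\end{col}

The proofs are in Appendices~\ref{app:up} and~\ref{app:low}. The bounds have a simple interpretation. In the network of Theorem~\ref{thm:low}, each layer redirects a signal according to a node feature, and the signal keeps a fraction of about $\rho$ of its amplitude. A signal that is still visible at the output can have been redirected only about $\log R/\log(1/\rho)$ times. Theorem~\ref{thm:up} shows that, up to logarithmic factors, no other use of depth costs more.

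For a fixed piecewise linear activation with finitely many pieces we get the dichotomy of the title. If $s_++s_-\ne0$, networks with $K$ and $\Lambda/\varepsilon$ polynomial in $L$ compress to polylogarithmic depth. If $s_++s_-=0$, Theorem~\ref{thm:low} with $d=L$ gives a network with $\Lambda=O(L)$ for which saving a single round costs error $e^{-3/2}$. For ReLU, the choice $d=1$ shows that no fixed number of rounds suffices at all accuracies, even on $4$-regular graphs. This supports both the use of several layers in AdaGPR and the suggestion that few are needed.

The results have limitations. They count layers, not hops or arithmetic operations. The logarithmic factors are too large to give a saving at the depths used in practice. The compressed network has large weights, and we do not show that training finds it. The lower bound concerns the worst node of a graph without node identifiers.

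\section{Conclusions}
We determined, up to polylogarithmic factors, how many generalized Pagerank layers are needed to reproduce a deep GCN. This number is set by the logarithm of the norm-to-error ratio and by the extreme slopes of the activation. For the usual activations, deep data-dependent propagation can be recovered from few convolutions by the unmodified graph. Finding the true power of $\log L$, and deciding whether one filter shared by all layers could suffice, remain open.

\appendix

\section{Proofs of the Upper Bounds}\label{app:up}
We first construct a program that solves \eqref{eq:fix}, and then turn it into an AdaGPR network.

\begin{definition}
A \emph{program} is a fixed sequence of steps acting on $O(1)$ registers. A register is a vector indexed by pairs $i=(v,c)$ of a node and a channel. A \emph{filter step} applies $T$ or some $\Pi_\gamma$ to a register, or computes $b$ from $X$. A \emph{local step} computes entry $i$ of a register as a fixed function of $c$ and of the $i$th entries of the registers.
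\end{definition}

The scalar functions $g_i$ and $\psi_i$ below depend on $i$ only through the channel and stored registers, so they are evaluated by local steps. We write $\Pi=\Pi_\gamma$ for $\gamma\in[0,1)$. In the analysis we also use
\[
\bar\Pi=\sum_{k\ge1}(\gamma|T|)^k,\qquad |\Pi|\le\bar\Pi,\qquad\|\bar\Pi\|\le\min\{L,\gamma/(1-\gamma)\}.
\]

\subsection{Linear Equations}
The first lemma adapts the argument of \citet{khas} to complex coefficients.

\begin{lem}\label{lem:lin}
Let $S$ be diagonal with entries in $[0,1]$, and let $\|\bar\Pi S\|\le\kappa$, where $\kappa\ge1$. Given $S$ and $x$, a program of $O(\kappa\log2\kappa)$ steps computes $h=(I+\Pi S)^{-1}x$ to error $\|h\|/5$. Moreover, $\|(I+\Pi S)^{-1}\Pi S\|\le1$.
\end{lem}

\textit{Proof.} The matrix $\Pi S$ is nilpotent. For $z\in\mathbb C$ and any $\xi$, the vector $p=(I+z\Pi S)^{-1}\Pi S\xi$ satisfies $p=\Pi S(\xi-zp)$, that is,
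\begin{equation}
p=\gamma T\big((I-zS)p+S\xi\big). \label{eq:p}
\end{equation}
For $z=1$ this gives $\|p\|\le\gamma\max(\|p\|,\|\xi\|)$, which proves the last claim.

Let $\omega=1/(2\kappa)$ and suppose that $|1-z|\le1+\omega$. For $s\in[0,1]$ we have $|1-zs|\le1-s+s|1-z|\le1+\omega s$. Thus \eqref{eq:p} gives $(I-\gamma|T|)|p|\le\gamma|T|S(\omega|p|+|\xi|)$. Multiplying by $(I-\gamma|T|)^{-1}\ge0$ yields $|p|\le\bar\Pi S(\omega|p|+|\xi|)$, so $\|p\|\le2\kappa\|\xi\|$. Therefore
\begin{equation}
\|(I+z\Pi S)^{-1}\|\le1+2\kappa|z|\qquad\text{if }|1-z|\le1+\omega. \label{eq:res}
\end{equation}

Run $h_{n+1}=Mh_n+\omega x$ from $h_0=0$, where $M=(1-\omega)I-\omega\Pi S$. Then $h-h_n=M^nh$, and the only eigenvalue of $M$ is $1-\omega$. We have
\[
\zeta I-M=(\zeta-1+\omega)(I+z\Pi S),\qquad z=\frac{\omega}{\zeta-1+\omega}.
\]
As $\zeta$ runs over the circle $|\zeta|=1-\omega/2$, the point $z$ runs over the circle with diameter $[-\omega/(2-3\omega/2),\,2]$. There $|z|\le2$ and $|1-z|\le1+\omega$. Since $|\zeta-1+\omega|\ge\omega/2$, Cauchy's formula and \eqref{eq:res} give
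\begin{equation}
\|M^n\|\le4\kappa(1+4\kappa)\Big(1-\frac1{4\kappa}\Big)^n. \label{eq:pow}
\end{equation}
This is at most $1/5$ after $O(\kappa\log2\kappa)$ iterations. \qed

\subsection{Smooth Nonlinearities}
The last condition in \eqref{eq:psi} below is generalized self-concordance \citep{bach,cohen}. Inequality \eqref{eq:kato} is a discrete form of the inequality of \citet{kato}.

\begin{lem}\label{lem:smooth}
Let $\theta\ge1$ and $\|w\|\le4$. Suppose that each $\psi_i$ is $C^1$ and satisfies
\begin{equation}
\psi_i(0)=0,\qquad0\le\psi_i'\le1,\qquad\psi_i'(0)\le1-\gamma,\qquad\psi_i'(s+t)\le e^{\theta|t|}\psi_i'(s)\quad(s,t\in\mathbb R). \label{eq:psi}
\end{equation}
For $\epsilon\in(0,1)$, a program of $O((\theta+\log(1/\epsilon))\,\theta\log2\theta)$ steps solves \eqref{eq:core} to error $\epsilon$.
\end{lem}

\textit{Proof.} For $t\in[0,1]$, let $d_t$ solve \eqref{eq:core} with $tw$ in place of $w$. Equivalently,
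\[
d_t+\Pi\psi(d_t)=tx,\qquad x=(1-\gamma)(I+\Pi)w.
\]
Then $d_0=0$. Since $s\mapsto s-\psi_i(s)$ is $1$-Lipschitz, $\|d_t-d_{t'}\|\le4|t-t'|$.

As $\psi_i(s)$ lies between $0$ and $s$, we have $|d_t|\le\gamma|T|(|d_t|-|\psi(d_t)|)+4(1-\gamma)\one$. Rearranging and multiplying by $(I-\gamma|T|)^{-1}$ gives
\begin{equation}
|d_t|+\bar\Pi|\psi(d_t)|\le4\cdot\one. \label{eq:kato}
\end{equation}
By \eqref{eq:psi}, $\psi_i'$ is Lipschitz with $|\psi_i''|\le\theta\psi_i'$ almost everywhere. Integrating gives $\psi_i'(s)\le1-\gamma+\theta|\psi_i(s)|$. Hence $\bar\Pi\psi'(d_t)\le(1+4\theta)\one\le5\theta\one$.

Suppose that we hold $d$ with $r:=\|d-d_t\|\le1/(4\theta)$, and put $S=\mathrm{diag}(\psi'(d))$. Then $\|\bar\Pi S\|\le5e^{1/4}\theta\le7\theta$. Integrating $|\psi_i'(d_i+s)-\psi_i'(d_i)|\le(e^{\theta|s|}-1)\psi_i'(d_i)$ shows that
\[
\psi(d_t)-\psi(d)-S(d_t-d)=S\xi\qquad\text{with }\|\xi\|\le\theta r^2\le r/4.
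\]
The Newton step $h=(I+\Pi S)^{-1}(tx-d-\Pi\psi(d))$ satisfies $d+h-d_t=(I+\Pi S)^{-1}\Pi S\xi$. By Lemma~\ref{lem:lin}, this has norm at most $r/4$, and so $\|h\|\le5r/4$. The same lemma with $\kappa=7\theta$ computes $h$ to error $r/4$. Thus $O(\theta\log2\theta)$ steps reduce the error from $r$ to at most $r/2$.

Raise $t$ from $0$ to $1$ in $\lceil64\theta\rceil$ equal increments, with one such Newton step after each. An error of at most $1/(8\theta)$ becomes at most $3/(16\theta)$ after the increment, and at most $3/(32\theta)$ after the step. Finish with $\lceil\log_2(1/\epsilon)\rceil$ further Newton steps at $t=1$. \qed

\subsection{Nondecreasing Activations}
The flat intervals are inserted by a projection known in hysteresis theory as the play operator \citep{play}.

\begin{lem}\label{lem:mono}
Let each $g_i$ be nondecreasing and $1$-Lipschitz, and let $y^*=Tg(y^*)+b$. Given $\hat y$ and a bound $r>0$ on $\|\hat y-y^*\|$, a program of $O(\log^6(2L))$ steps computes $y^*$ to error $3r/8$.
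\end{lem}

\textit{Proof.} Replace $y^*$ by $(y^*-\hat y)/r$, $g_i(t)$ by $(g_i(\hat y_i+rt)-g_i(\hat y_i))/r$, and $b$ by $(Tg(\hat y)+b-\hat y)/r$. We may then assume that $\hat y=0$, $r=1$ and $g(0)=0$. The functions $\phi_i(t)=t-g_i(t)$ are also nondecreasing and $1$-Lipschitz. Set
\[
J=\lceil\log_2(16L)\rceil,\qquad\Delta=\frac1{8J},\qquad\tau=\frac{2^{-J}}{3J},\qquad\theta=\frac{\log(1/\tau)}{\Delta}=O(J^2).
\]
For $0\le j\le J$ let $\gamma_j=1-2^{-j}$, $\delta_j=2j\Delta\le1/4$ and $\tau_j=3j\tau\le2^{-J}$. At stage $j$ we hold a pair $(y,u)$ with
\begin{equation}
y=\gamma_j\big(T(y-u)+b\big),\qquad \phi(y-\delta_j)-\tau_j\le u\le\phi(y+\delta_j)+\tau_j. \label{eq:inv}
\end{equation}
The first condition determines $y$ from $u$, as $y=\gamma_j(I+\Pi_{\gamma_j})b-\Pi_{\gamma_j}u$. At stage $0$ we take $y=u=0$.

\emph{Consequences of \eqref{eq:inv}.} Let $e=y-y^*$. By continuity, $u_i=\phi_i(y_i+s_i)+t_i$ with $|s_i|\le\delta_j$ and $|t_i|\le\tau_j$. Write $g_i(y_i+s_i)-g_i(y_i^*)=c_i(e_i+s_i)$ with $c_i\in[0,1]$. Then
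\[
|y_i-u_i-g_i(y_i^*)|=|c_ie_i-(1-c_i)s_i-t_i|\le\max(|e_i|,\delta_j)+\tau_j.
\]
Since $e=\gamma_jT(y-u-g(y^*))-2^{-j}y^*$, we obtain
\begin{equation}
|e|\le\gamma_j|T|\big(\max(|e|,\delta_j)+\tau_j\big)+2^{-j}\one. \label{eq:e}
\end{equation}
Taking norms gives $\|e\|\le\max(\delta_j,1+2^j\tau_j)\le2$. Hence
\[
w:=T(y-u)+b=y^*+T(y-u-g(y^*))\qquad\text{satisfies}\qquad\|w\|\le4.
\]
For $j=J$, induction over the $L$ layers in \eqref{eq:e} gives $\|e\|\le\delta_J+L(\tau_J+2^{-J})\le3/8$. It therefore suffices to reach stage $J$.

\emph{The modified nonlinearity.} Fix $j<J$ and a coordinate, whose index we omit. Let $u+\psi^0(s)$ be the point nearest to $u$ in the interval
\[
\big[\phi(y+s-\delta_j-\Delta)-\tau_j,\ \ \phi(y+s+\delta_j+\Delta)+\tau_j\big].
\]
Both endpoints are nondecreasing and $1$-Lipschitz in $s$, and hence so is $\psi^0$. By \eqref{eq:inv}, $\psi^0$ vanishes on $[-\Delta,\Delta]$. Let $Y$ have the Laplace density $k(t)=\frac\theta2e^{-\theta|t|}$, and define
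\[
\psi(s)=\E\psi^0(s+Y)-\E\psi^0(Y),\qquad\text{so that}\qquad\psi'(s)=\int(\psi^0)'(t)\,k(t-s)\,dt.
\]
The function $\log k$ is $\theta$-Lipschitz, and $\psi'(0)\le\mathbb P(|Y|>\Delta)=\tau\le1-\gamma_{j+1}$. Thus \eqref{eq:psi} holds with $\gamma=\gamma_{j+1}$.

Since $\E(|Y|-\Delta)_+=\tau/\theta\le\tau$, we have $|\E\psi^0(Y)|\le\tau$ and
\[
\psi^0(s-\Delta)-\tau\le\E\psi^0(s+Y)\le\psi^0(s+\Delta)+\tau.
\]
Consequently, for all $s$,
\begin{equation}
\phi(y+s-\delta_{j+1})-\tau_j-2\tau\le u+\psi(s)\le\phi(y+s+\delta_{j+1})+\tau_j+2\tau. \label{eq:sand}
\end{equation}

\emph{The next stage.} Let $d$ solve \eqref{eq:core} with these $\psi$, $w$ and $\gamma=\gamma_{j+1}$. As $2\gamma_{j+1}-1=\gamma_j$ and $y=\gamma_jw$,
\[
\gamma_{j+1}\big(T(y+d-u-\psi(d))+b\big)=(2\gamma_{j+1}-1)w+d=y+d.
\]
So $(y+d,u+\psi(d))$ satisfies the first condition of \eqref{eq:inv} at stage $j+1$. Use Lemma~\ref{lem:smooth} to compute $\hat d$ with $\|\hat d-d\|\le\tau/(2L+2)$. Put $u'=u+\psi(\hat d)$, and let $y'$ be determined from $u'$ at stage $j+1$. We use only that $\|u'-u-\psi(d)\|\le\tau/(L+1)$, which implies $\|y'-y-d\|\le L\tau/(L+1)$. By \eqref{eq:sand} and the Lipschitz property of $\phi$, the pair $(y',u')$ satisfies \eqref{eq:inv} at stage $j+1$.

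Each stage takes $O(\theta^2\log2\theta)$ steps, so the total is $O(J^5\log J)=O(\log^6(2L))$. \qed

\subsection{General Activations}
The next construction is a one-sided variant of the extension formula of \citet{mcshane}.

\begin{lem}\label{lem:env}
Let the slopes of each $g_i$ lie in $[-\rho,1]$, let $y^*=Tg(y^*)+b$, and let $\|\hat y-y^*\|\le r$. The functions
\[
\tilde g_i(t)=\min_{|s-\hat y_i|\le r}\big[g_i(s)+\max(t-s,\rho r)\big]
\]
are nondecreasing and $1$-Lipschitz, and the solution of $\tilde y=T\tilde g(\tilde y)+b$ satisfies $\|\tilde y-y^*\|\le\rho r$.
\end{lem}

\textit{Proof.} The first two properties pass to minima. Choosing $s=y_i^*$ gives $\tilde g_i(t)-g_i(y_i^*)\le\max(t-y_i^*,\rho r)$. For any admissible $s$, the slope bounds and $|s-y_i^*|\le2r$ give
\[
g_i(y_i^*)-g_i(s)\le\max(y_i^*-s,2\rho r)\le\max(y_i^*-t,\rho r)+\max(t-s,\rho r).
\]
Hence $|\tilde g_i(t)-g_i(y_i^*)|\le\max(|t-y_i^*|,\rho r)$. Since $\tilde y-y^*=T(\tilde g(\tilde y)-g(y^*))$, the claim follows by induction over the layers. \qed

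\subsection{Realization by AdaGPR}
\textit{Proof of Theorem~\ref{thm:up}.} Start from \eqref{eq:fix} with $\hat y=0$ and $r=1$. Form $\tilde g$ as in Lemma~\ref{lem:env}, so that $\|\hat y-\tilde y\|\le2r$. Keeping $\tilde g$ fixed, apply Lemma~\ref{lem:mono} $\lceil\log_2(4/\nu)\rceil$ times, halving the error bound each time. The result is within $\nu r/2$ of $\tilde y$, and hence within $(1-\nu/2)r$ of $y^*$. Repeat until $r\le1/R$. The output $z_c+a_c\hat y_{vc}$ then has error at most $\varepsilon$, and the number of steps is
\begin{equation}
O\big(\nu^{-1}\log(2/\nu)\,\log R\,\log^6(2L)\big). \label{eq:steps}
\end{equation}

\emph{Rounding errors.} Let $B$ be the integer part of a sufficiently large constant power of $LKR/\nu$. Then $B$ bounds the number of steps, and $B/2$ bounds all register values. Indeed, the estimates and the vectors $b,y,u,w,d$ are $O(1)$, the iterates $h_n$ are controlled by \eqref{eq:pow}, filters have norm at most $L$, and all radii by which we divide are at least $\nu/(2R)$.

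Every step is $B^{O(1)}$-Lipschitz in its arguments on $[-B,B]$. Local steps are built from the $1$-Lipschitz functions $g_c$ by linear operations, products, minima, maxima and expectations; for $\psi'$ we use the identity $\psi'(s)=\theta\,\E[\mathrm{sign}(Y)\psi^0(s+Y)]$.

We claim that the program remains correct if the result of each step is perturbed by $\eta_0=B^{-C}$, with $C$ large. In the analysis, let $y,w,\psi$ be the exact objects determined by the stored $u$, and let $S$ be the exact matrix determined by the stored $d$. Their computed values have error $B^{O(1)}\eta_0$. We check the loops from the inside out.
\begin{itemize}
\item In Lemma~\ref{lem:lin}, perturbations are amplified by at most $\sum_n\|M^n\|=O(\kappa^3)$.
\item A Newton step therefore takes an error $r$ to at most $r/2+B^{O(1)}\eta_0$. The extra term is absorbed by the gap between $3/(32\theta)$ and $1/(8\theta)$, and it adds $B^{O(1)}\eta_0$ to the final error in Lemma~\ref{lem:smooth}.
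\item Lemma~\ref{lem:mono} requests accuracy $\tau/(2L+2)$ and needs only $\tau/(L+1)$.
\item Lemma~\ref{lem:mono} returns error $3r/8$, and the outer loop needs only $r/2$.
\end{itemize}
All these margins are at least $B^{-O(1)}$, which proves the claim.

\emph{Local steps.} Take $\alpha_l=0$ and $\beta_l=1$ in \eqref{eq:ada}. If $\mu_0^{(l)}=1$, the layer is an ordinary ReLU layer. Biases come from the constant channel, which every filter preserves, and signed values are stored as positive and negative parts. Let $1/\eta$ be a large constant integer power of $B$. A local step is a $B^{O(1)}$-Lipschitz function of $O(1)$ variables. Piecewise linear interpolation on a regular triangulation approximates it to error $\eta$ with $(B/\eta)^{O(1)}$ nodal basis functions. Each of these is the positive part of a minimum of $O(1)$ affine functions. So $O(1)$ layers suffice, with $(B/\eta)^{O(1)}$ neurons per channel.

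\emph{Filter steps.} A filter step has the form $H\mapsto\sum_{k<LK}P^kHM_k$, where the columns of $\sum_k|M_k|$ sum to at most $L$. All the $P^kH$ are obtained by the doublings $H\mapsto[H,P^{2^j}H]$ for $0\le j<\lceil\log_2(LK)\rceil$. An AdaGPR layer applies the same filter to all channels. We must therefore recover both $x$ and $Qx$, for $Q=P^{2^j}$ and a channel $x\in[-B,B]^N$, from a single filter.

Let $\ell_i$ be the hat functions of the grid $\{c_i\}$ of mesh $\eta$ on $[-B,B]$, so that $\sum_i\ell_i(t)=1$ and $\sum_ic_i\ell_i(t)=t$. Form the channels $\ell_i(x)$ and apply the generalized Pagerank $(1-\eta)I+\eta Q$, obtaining
\[
o_i=(1-\eta)\ell_i(x)+\eta Q\ell_i(x)\ge0.
\]
Then $\hat x=\sum_ic_io_i$ is within $2B\eta$ of $x$. At a node $v$, the value $\min(o_i/\eta,1)$ equals $Q\ell_i(x)$ unless $\ell_i(x_v)>0$. There are at most two such $i$. For them, both values lie in $[0,1]$ and $|c_i-\hat x_v|\le(2B+1)\eta$. Since $Qx=\hat x+\sum_i(c_i-\hat x)Q\ell_i(x)$, the vector
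\[
\hat x+\sum_i(c_i-\hat x)\min(o_i/\eta,1)
\]
is within $(4B+2)\eta$ of $Qx$. We approximate each product to error $\eta^2$ as above. Thus a doubling takes $O(1)$ layers and has error $O(B\eta)$.

Stored registers pass through these layers as $\hat x$, so their errors add up over the layers. By the Lipschitz bounds, an error in reading a register amounts to a perturbation of the step that reads it. Every step is therefore perturbed by at most $B^{O(1)}\eta\le\eta_0$. The depth is $O(\log(2LK))$ times \eqref{eq:steps}, and the width is $mLK(B/\eta)^{O(1)}$. We used nothing about $P$ except that it is row-stochastic. \qed

\textit{Proof of Corollary~\ref{col:gcnii}.} GCNII has the form \eqref{eq:net} with depth $L+2$, $K=2$ and $\rho=1/2$. The columns of $(1-\beta_l)I+\beta_lW^{(l)}$ have $\ell_1$ norm at most $1+\lambda B_0/l$. Hence $\Lambda\le B_0^2(eL)^{\lambda B_0}$, and Theorem~\ref{thm:up} applies. Both networks are ReLU networks without biases, counting the appended feature as an input. By positive homogeneity, such a network satisfies $f(\tilde A,X)=\hat D^{1/2}f(P,\hat D^{-1/2}X)$. Since $\|\hat D^{-1/2}X\|\le1$, the last claim follows. \qed

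\section{Proofs of the Lower Bounds}\label{app:low}
We use a graph on which certain signals cancel before they can spread under any polynomial filter. This mechanism is known in physics as Aharonov--Bohm caging \citep{vidal}. Similar parity constructions appear in \citet{cfi} and in the lower bound of \citet{lichter} for walk refinement.

\medskip
\textit{Proof of Theorem~\ref{thm:low}.}
\emph{The graph.} For each level $t\in\{0,\dots,L\}$ and signs $i,j\in\{\pm1\}$, take a cell $(t,i,j)$ of $3d^{L-t}$ nodes. For $t\ge1$ and each sign $k$, join every node of $(t,i,j)$ to $d$ nodes of $(t-1,k,i)$, so that each node of the latter cell receives exactly one of these edges. Add a $2d$-regular graph inside each cell of level $0$, and a triangle inside each cell of level $L$. The resulting graph is $(2d+2)$-regular.

Let $p=2d/(2d+3)$ and $p'=2/(2d+3)$. On functions that are constant on cells,
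\begin{equation}
(Ph)(t,i,j)=\frac p2\sum_kh(t-1,k,i)+\frac{p'}2\sum_kh(t+1,j,k)+r_th(t,i,j), \label{eq:cells}
\end{equation}
where $r_t$ depends only on $t$ and nonexistent levels are omitted. For $s=\pm1$, the input $X^s$ has the two features $\chi=ij$ and $sj\one_{\{t=0\}}$.

\emph{One round advances by one level.} The involution $\iota(t,i,j)=(t,-i,-j)$ commutes with \eqref{eq:cells} and exchanges $X^+$ and $X^-$. Hence every feature $h^s$ computed by a spectral network is constant on cells, and $h^+-h^-$ is odd under $\iota$. The odd functions supported on level $t$ are spanned by $I_t$ and $J_t$, which equal $i$ and $j$, respectively, on that level. By \eqref{eq:cells},
\[
PJ_t=pI_{t+1}+r_tJ_t,\qquad PI_t=p'J_{t-1}+r_tI_t.
\]
So the span of $I_0,\dots,I_{t+1},J_0,\dots,J_t$ is invariant under $P$. If all differences $h^+-h^-$ vanish above level $t$ before a round, they therefore vanish above level $t+1$ after it. Node-wise maps preserve this property. Initially the differences vanish above level $0$. After fewer than $L$ rounds, the outputs for $X^+$ and $X^-$ thus agree on level $L$.

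\emph{The deep network.} For $z_+,z_-\in\mathbb R$ define
\[
F(x)=\tfrac12\big[\sigma(z_++x)-\sigma(z_-+x)-\sigma(z_+)+\sigma(z_-)\big].
\]
The numbers $s_\pm$ are the essential supremum and infimum of $\sigma'$. We can therefore choose points of differentiability $z_\pm$ with $F'(0)>\rho'$, and then $a>0$ such that
\begin{equation}
\rho'\le F(x)/x\le1\qquad\text{for }0<|x|\le a. \label{eq:F}
\end{equation}
For piecewise linear $\sigma$, we choose $z_\pm$ inside pieces of extreme slope and obtain \eqref{eq:F} with $\rho'=\rho$.

Let $f_0$ be $a$ times the second feature. For $1\le l<L$, layer $l$ has the two channels
\[
H^{(l)}_\pm=\sigma\Big(Pf_{l-1}+\frac{z_++z_-}2\pm\chi\frac{z_+-z_-}2\Big),
\]
and we set
\[
f_l=\frac{H_+^{(l)}-H_-^{(l)}}2-\chi\,\frac{\sigma(z_+)-\sigma(z_-)}2=\chi F(Pf_{l-1}).
\]
The output is $f=Pf_{L-1}/a$. This network has the form \eqref{eq:net} with $K=2$. Passing from $f_{l-1}$ to $f_l$ adds at most $|z_+-z_-|$ to the path norm. Hence $\Lambda\le C'L$ with $C'=\max(1,|z_+-z_-|/a)$.

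Since $F(0)=0$, the function $f_l$ vanishes above level $l$. We claim that
\[
a(p\rho')^l\le s\,j\,f_l(l,i,j)\le a.
\]
This holds for $l=0$. If it holds for $l-1$, then by \eqref{eq:cells} the number $x=(Pf_{l-1})(l,i,j)$ satisfies $ap(p\rho')^{l-1}\le s\,i\,x\le a$. As $s\,j\,f_l(l,i,j)=s\,i\,F(x)$, the claim follows from \eqref{eq:F}.

Consequently $s\,f(L,1,1)\ge(p\rho')^L$ for both values of $s$. A network that gives the same value at this cell for both inputs has error at least $(p\rho')^L$ on one of them. \qed

\textit{Proof of Corollary~\ref{col:law}.} For $\sigma_\rho$ take $z_\pm=\pm1$ and $a=1$. Then $F(x)=\rho x$ on $[-1,1]$ and $C'=2$. Let
\[
n=\min\Big\{L,\Big\lfloor\frac{\log R}{4(1-\rho)}\Big\rfloor\Big\}\ge\frac18\min\Big\{L,\frac{\log R}{1-\rho}\Big\}.
\]
Since $\log(1/\rho)\le2(1-\rho)$, we have $\rho^n\ge R^{-1/2}$. Apply Theorem~\ref{thm:low} with depth $n$ and $d=n$. Every network with fewer than $n$ rounds has error at least
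\[
e^{-3/2}\rho^n>\frac1{5\sqrt R}\ge\frac{2L}R\ge\frac\Lambda R,
\]
which proves the lower bound.

For the upper bound, $L$ iterations of the nonexpansive map $y\mapsto Tg(y)+b$ solve \eqref{eq:fix} exactly. When $K=2$, the construction in the proof of Theorem~\ref{thm:up} realizes each iteration to any accuracy in $O(1)$ layers. Hence $D_\rho(L,R)\le CL$, which suffices if $1-\rho<1/L$. Otherwise $\log(2/\nu)\le\log(2L)$, and Theorem~\ref{thm:up} gives the second term of the minimum. \qed

\end{document}
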